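# Limits of Conservative Software Reliability Assessments Using the Track Record of Earlier Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative Bayesian claims of ultra-high software reliability need strong prior beliefs. We determine how strong a belief can be justified by the track record of $n$ earlier products, each observed on $k$ demands. Failures follow Bernoulli processes, products are drawn independently from an unknown population, and a claim must hold with stated confidence whatever that population is. Suppose that, in truth, a fraction $p$ of products is fault-free, and positive failure probabilities have density asymptotic to $cx^{a-1}$ near zero. Let $n,k\to\infty$ with $\log n=o(k)$. While $n=O(k^a)$, claims for a new product that has passed $k$ demands extend to missions of order $nk$ demands. When $n/k^a\to\infty$, the best claim for surviving $m$ demands is $e^{-m/H}+o(1)$, where
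$$H=\frac{p}{c\,\Gamma(a+1)\Gamma(a+2)}\left(\frac{\gamma k}{4}\log\frac{n}{k^a}\right)^{a+1}.$$
Here $\gamma=1$ if all failures are recorded, and $\gamma=1/\pi$ if only first failures are. A conservative Bayesian procedure that knows none of $p,c,a$ attains this limit, and no method does better. The same threshold $n\asymp k^a$ decides whether a claim survives a failure of the new product. We also prove a finite-sample limit that requires only a local lower bound on the density.

## 1 Introduction

Testing alone rarely shows that safety-critical software will survive a mission much longer than the test (Butler and Finelli, 1993; Littlewood and Strigini, 1993). Prior beliefs can close the gap. In *conservative Bayesian inference* (CBI), an assessor states a few constraints on the prior distribution of the *probability of failure on demand* (*pfd*), and reports the worst posterior value that they allow (Bishop et al., 2011). A prior probability of fault-freeness, for example, supports claims for missions of any length (Strigini and Povyakalo, 2013).

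Salako and Muhammad (2025, 2026) solve this worst-case problem when the prior probabilities of finitely many *pfd* intervals are given. Their 2025 paper ends by asking when the strong constraints needed for ultra-high reliability can be justified. The natural empirical justification is a *track record*: earlier products of the same development process have performed well (Rushby et al., 2014; Zhao et al., 2018). How long a mission can such evidence support, and which prior constraints does it justify?

To formalize this, call a distribution $P$ on $[0,1]$ a *population*. The *pfd*s of $n$ predecessors, and the *pfd* $X$ of a new product, are independent draws from $P$. Given these, all demands fail independently. Each predecessor is observed on $k$ demands, and we consider two kinds of track record.

- A *full record* gives every outcome, and so each predecessor's number of failures $Y$.
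- A *first-failure record* gives only the index $T$ of each predecessor's first failed demand, or the fact that $T>k$. This suits products that are modified once they fail.

If the new product handles $k$ demands correctly and fails on $r$, its posterior probability of surviving $m$ more is
$$R_P(m,r)=\frac{\mathbb E_P[X^r(1-X)^{k+m}]}{\mathbb E_P[X^r(1-X)^k]},$$
with $0/0:=1$. Let $\Psi(P)\in[0,1]$ be this or another probability of interest, and fix $\alpha\in(0,1)$. A function $\hat\phi$ of the track record is a *valid claim* for $\Psi$ if
$$\mathbb P_P\big(\hat\phi\leqslant\Psi(P)\big)\geqslant1-\alpha\quad\text{for every population }P. \tag{1}$$
The assessor wants the largest valid claim.

Related problems have been studied. Zhao et al. (2018) treat predecessors that were all failure-free, using prior beliefs about the population itself. Valid empirical Bayes bounds can be computed by optimizing over a confidence set (Lord and Cressie, 1975; Ignatiadis and Wager, 2022). Worst-case errors in extrapolating mixtures are known (Orlitsky et al., 2016; Polyanskiy and Wu, 2019; Brown and Grabovsky, 2024), but they are informative only up to a logarithmic multiple of the observation period. None of these works determines the longest mission for which (1) permits a useful claim.

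This paper: **i)** bounds that mission length for finite $n$ and $k$; **ii)** determines it asymptotically for populations with fault-free products and a power-law lower tail, with the exact constant once $n$ passes a threshold; **iii)** finds, for those populations, which prior constraints are justified and when a claim survives a failure. Section 2 states the results, and Section 3 discusses their origins, implications and limitations.

## 2 Results

Write $\Lambda=-\log(1-X)$, so that $(1-X)^m=e^{-m\Lambda}$. The first result assumes only that some products have a *pfd* of about $1/k$.

**Proposition 1.** *Suppose that, under $P$, $\Lambda$ has density at least $\kappa k>0$ on $[1/k,2/k]$. For an integer $M\geqslant3$, put $y=\kappa/(4M^26^Mk)$. For either kind of record, every valid claim for $R_P(m,r)$ satisfies*
$$\mathbb P_P\big(\hat\phi>e^{-my}\big)\leqslant\alpha+n\kappa\left(\frac{4e}{M+1}\right)^{M+1}.$$

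*Proof.* See Appendix A, Supplementary Material. ∎

For large $n\kappa$, take $M=\lceil2\log(n\kappa)/\log\log(n\kappa)\rceil$. Claims then become negligible beyond $(k/\kappa)(n\kappa)^{o(1)}$ demands, although $nk$ demands were observed.

For sharp results, we need a procedure. Define events $E_1,\ldots,E_{k+1}$ concerning one predecessor.

- For full records, $E_i=\{Y=i-1\}$.
- For first-failure records, $E_1=\{T>k\}$ and $E_{i+1}=\{k-u_i<T\leqslant k\}$. Here $u_1,\ldots,u_k$ lists $1,\ldots,k$ in decreasing order of the largest power of two dividing them, with ties broken arbitrarily.

Let $P(E_i)$ be the probability of $E_i$ under population $P$, and $\hat q_i$ its observed frequency. Define the credal set and the *CBI claim*
$$\mathcal D=\left\{P:\ \Big|\sqrt{P(E_i)}-\sqrt{\hat q_i}\Big|^2\leqslant\frac1n\log\frac{2i(i+1)}{\alpha}\ \text{ for all }i\right\},\qquad\phi^*=\inf_{P\in\mathcal D}\Psi(P), \tag{2}$$
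with $\inf\emptyset:=1$. Each constraint confines a linear functional of $P$ to an interval. The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $q$ is at least $(\sqrt x-\sqrt q)^2$. So, by Chernoff's bound, the true population violates constraint $i$ with probability at most $\alpha/(i(i+1))$. Hence $\phi^*$ is valid, simultaneously for all $\Psi$.

We evaluate claims at a fixed true population $P_0$. Validity is still required for *all* populations.

**Assumption A.** $P_0(X=0)=p\in(0,1)$. On some interval $(0,x_0)$, $P_0$ has a density asymptotic to $cx^{a-1}$ as $x\downarrow0$, where $a,c>0$. Limits are taken as $n,k\to\infty$ with $\log n=o(k)$.

Every mixture of a Beta distribution with an atom at zero qualifies. We say that *the best valid claim tends to $v$* if, for every $\varepsilon>0$,
$$\mathbb P_{P_0}(\phi^*\geqslant v-\varepsilon)\to1, \tag{3}$$
$$\limsup\mathbb P_{P_0}(\hat\phi>v+\varepsilon)\leqslant\alpha\quad\text{for every sequence of valid claims }\hat\phi. \tag{4}$$
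Thus CBI attains $v$, while no valid method, even one designed for $P_0$, exceeds $v$ more often than its permitted error rate.

**Theorem 1.** *Let Assumption A hold. Put $\gamma=1$ for full records and $\gamma=1/\pi$ for first-failure records.*

*(a) Suppose $n/k^a\to\infty$, and let*
$$L=\log\frac n{k^a},\qquad H=\frac{p}{c\,\Gamma(a+1)\Gamma(a+2)}\left(\frac{\gamma kL}{4}\right)^{a+1}. \tag{5}$$
*If $m/H\to t\in[0,\infty]$, the best valid claim for $R_P(m,0)$ tends to $e^{-t}$.*

*(b) Suppose $n=O(k^a)$. The best valid claim for $R_P(m,0)$ tends to $1$ if $m/(nk)\to0$, and to $0$ if $m/(nk)\to\infty$.*

The proof also identifies the prior constraints that the record justifies.

**Corollary 1.** *In the setting of Theorem 1(a), let $Hy_1\to u\in(0,\infty)$. The best valid claim for the prior probability $P(X\leqslant y_1)$ tends to $p\max\{0,1-1/u\}$.*

**Theorem 2.** *Let Assumption A hold, fix an integer $r\geqslant1$, and let $m/k\to t\in(0,\infty)$. For either kind of record, the best valid claim for $R_P(m,r)$ tends to $0$ if $n/k^a\to0$. If $n/k^a\to\infty$, it tends to $(1+t)^{-(r+a)}$, which is also the limit of $R_{P_0}(m,r)$.*

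*Proofs.* For all three statements, Appendix B proves (3) and Appendix C proves (4). ∎

## 3 Discussion

### 3.1 Track Records and Conservative Inference

Under $P_0$, the true value of $R_{P_0}(m,0)$ tends to $1$ uniformly in $m$, because a product that passes its test is almost certainly fault-free. The horizon $H$ measures how much of this truth can be demonstrated. Since (4) covers every method, the shortfall is due to the evidence. Asymptotically, none of it is due to the use of CBI.

The construction (2) is an instance of the confidence-set method of Lord and Cressie (1975), which Ignatiadis and Wager (2022) call $F$-localization. The contribution here is its exact performance and its optimality.

The logarithm in (5) is related to the logarithmic range of prediction for unseen species (Orlitsky et al., 2016). Our horizon exceeds $kL$ by a further factor of order $(kL)^a$. This is possible because a reliability claim is one-sided and a population is a nonnegative measure. Any failures attributed to the fault-free products must be offset by rearranging the imperfect products, and few of those have a small *pfd*.

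### 3.2 Properties of the Solutions

The nearly worst-case priors of Appendix C move almost all fault-free products to a *pfd* of about $1/H$. They conceal this move by redistributing the products whose *pfd* is of order $1/(kL)$. The largest move that can be concealed is governed by the endpoint weight of a Gauss–Radau quadrature rule, which produces the Gamma functions in (5).

The factor $\gamma$ is geometric. A full record determines the function $s\mapsto\mathbb E(1-X)^s$ accurately inside the complex disc $|s-k|<k$. A first-failure record does so only on the segment $(0,k]$. Seen from a distant point of the right half-plane, the harmonic measures of these two sets are in the ratio $\pi:1$.

Several ingredients are borrowed.

- Moment bounds for occupancy problems go back to Harris (1959).
- Proposition 1 combines the two-point argument for one-sided inference (Donoho, 1988) with moment matching, as in Wu and Yang (2019).
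- Polyanskiy and Wu (2019) apply complex analysis to extrapolation from counts. The arcsine in Lemma 2 is the exponent that Brown and Grabovsky (2024) found for completely monotone functions.
- Lemma 3 is a localized form of Bessel quadrature (Ben Ghanem and Frappier, 1998). The clustered zeros in Lemma 4 follow an idea of Newman (1964).

The additional difficulty here is to keep the perturbed population nonnegative without losing any constant factor.

### 3.3 Practical Applications and Implications

The threshold can be read from a full record. The expected number of predecessors that fail exactly once is asymptotic to $c\,\Gamma(a+1)n/k^a$. While this number is bounded, experience accumulates across products at the rate $nk$. Once it is large, additional products help only logarithmically.

A simple bound is then close to the best. The posterior mean of $X/(1-X)$ after $k$ successes is $P(Y=1)/(kP(Y=0))$, an identity of the kind used by Good (1953) and Robbins (1956). Jensen's inequality gives, for every population with $P(Y=0)>0$,
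$$R_P(m,0)\geqslant\exp\left(-\frac{m\,P(Y=1)}{k\,P(Y=0)}\right).$$
By Theorem 1(a), the greatest possible extension of this bound's horizon, using full records, is the factor $(L/4)^{a+1}/\Gamma(a+2)$, to leading order.

Many short histories therefore cannot replace a few long ones. Under Assumption A, a nonvanishing claim for $m$ demands requires $k$ of order at least $m^{1/(a+1)}/\log n$. If the imperfect products have uniformly distributed *pfd*s, pooling ends at $n\asymp k$, and thereafter
$$H=\frac{p}{32(1-p)}\Big(\gamma k\log\frac nk\Big)^2.$$
Discarding everything after each first failure avoids all assumptions about repairs, and it shortens the horizon by the factor $\pi^{a+1}$.

Finally, Salako and Muhammad (2025) observe that one failure can reduce a CBI claim to zero, and argue that this reflects weak evidence. Theorem 2 makes this precise for track records. Below the threshold, every valid method suffers the collapse. Above it, CBI recovers the answer of an assessor who knows $P_0$.

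### 3.4 Limitations and Future Work

Formula (5) is a limit as $L\to\infty$, and convergence may be slow. For a given record one should compute (2), which is valid at every sample size. Theorem 1(b) gives only the order of the horizon, and Theorem 2 leaves the window $n\asymp k^a$ open. For other lower tails, such as the log-normal, Proposition 1 applies but we have no sharp result.

The model treats the new product and its predecessors as draws from one population. It also assumes conditionally independent demands, an assumption examined by Salako and Zhao (2023). The impossibility results persist in any larger model, but the guarantees need not. Evidence of other kinds, such as formal verification, lies outside the model and may justify stronger beliefs.

## References

Ben Ghanem, R. and Frappier, C. (1998). Explicit quadrature formulae for entire functions of exponential type. *J. Approx. Theory* 92.

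Bishop, P., Bloomfield, R., Littlewood, B., Povyakalo, A. and Wright, D. (2011). Toward a formalism for conservative claims about the dependability of software-based systems. *IEEE Trans. Softw. Eng.* 37.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Butler, R. W. and Finelli, G. B. (1993). The infeasibility of quantifying the reliability of life-critical real-time software. *IEEE Trans. Softw. Eng.* 19.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 18.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation.* Oxford University Press.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.* 30.

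Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Littlewood, B. and Strigini, L. (1993). Validation of ultrahigh dependability for software-based systems. *Commun. ACM* 36.

Lord, F. M. and Cressie, N. (1975). An empirical Bayes procedure for finding an interval estimate. *Sankhyā B* 37.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci.* 113.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.* 1.

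Rushby, J., Littlewood, B. and Strigini, L. (2014). Evaluating the assessment of software fault-freeness. arXiv:1404.6844.

Salako, K. and Muhammad, R. T. (2025). Conservative software reliability assessments using collections of Bayesian inference problems. arXiv:2511.07038.

Salako, K. and Muhammad, R. T. (2026). Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315.

Salako, K. and Zhao, X. (2023). The unnecessity of assuming statistically independent tests in Bayesian software reliability assessments. *IEEE Trans. Softw. Eng.* 49.

Strigini, L. and Povyakalo, A. (2013). Software fault-freeness and reliability predictions. *SAFECOMP 2013.*

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Zhao, X., Littlewood, B., Povyakalo, A., Strigini, L. and Wright, D. (2018). Conservative claims for the probability of perfection of a software-based system using operational experience of previous similar systems. *Reliab. Eng. Syst. Saf.* 175.

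---

# SUPPLEMENTARY MATERIAL

**Appendix A:** Conventions and proof of Proposition 1.

**Appendix B:** Proof that the CBI claim attains the stated limits.

**Appendix C:** Proof that no valid claim exceeds the stated limits.

## A Conventions and Proof of Proposition 1

We identify a population with the law of $\Lambda$ on $[0,\infty]$. Functions that decay at infinity take the value $0$ there. We write $\delta_y$ for a unit mass at $y$, $\|\tau\|$ for the total variation norm of a signed measure, and $\hat\tau(s)=\int e^{-sx}\,d\tau(x)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $P_0$ and on parameters declared fixed, but not on $n$ or $k$. Asymptotic estimates are asserted for all large $n,k$.

If the laws of the track record under $P$ and $Q$ are at total variation distance $d$, applying (1) at $Q$ gives
$$\mathbb P_P\big(\hat\phi>\Psi(Q)\big)\leqslant\alpha+d. \tag{6}$$

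To bound $d$, give each predecessor a Poisson process of rate $\Lambda$ on $[0,k]$, and let demand $j$ fail when $(j-1,j]$ contains a point. This reproduces our model. A first-failure record is a function of the first point, censored at $k$. A full record can be simulated from the number of points, since their positions are then independent and uniform. (If $\Lambda=\infty$, the count is infinite and every demand fails.) It therefore suffices to compare the laws of the Poisson counts or, for first-failure records, of the censored first points.

**Proof of Proposition 1.** Work with $U=k\Lambda$, and put $u_0=ky<\kappa\leqslant1$. Let $P'$ be the law of $\max\{U,u_0\}$.

Let $q_i(u)=\sqrt{2i+1}\,\mathsf P_i(2u-3)$ be the orthonormal Legendre polynomials on $[1,2]$, where $|q_i|\leqslant\sqrt{2i+1}$. We have $\mathsf P_i(3)\leqslant(3+\sqrt8)^i\leqslant6^i$. All zeros of $\mathsf P_i$ lie in $(-1,1)$, so $|\mathsf P_i'|\leqslant\mathsf P_i'(3)\leqslant\frac i2\mathsf P_i(3)$ on $[-3,-1]$. Thus $b_i=\int q_i\,d(P'-P)$ satisfies $|b_i|\leqslant u_0\sqrt{2i+1}\,i6^i$.

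On $[1,2]$, the polynomial $h=\sum_{i=0}^Mb_iq_i$ therefore obeys
$$|h|\leqslant u_0\sum_{i\leqslant M}(2i+1)i6^i<4M^26^Mu_0=\kappa.$$
Its integral there is $b_0=0$. Hence $Q=P'-h\mathbf 1_{[1,2]}\,du$ is a population with $\Lambda\geqslant y$ and with positive mass on $1\leqslant U\leqslant2$. So $R_Q(m,r)\leqslant e^{-my}$.

The measure $Q-P$ is supported on $[0,2]$. Its moments $m_i$ vanish for $i\leqslant M$, and $|m_i|\leqslant u_0^i+\kappa2^i\leqslant2\kappa2^i$ for $i>M$. Expanding $e^{-u}$, the total variation distance between the laws of one Poisson count is
$$\frac12\sum_{j\geqslant0}\left|\int\frac{e^{-u}u^j}{j!}\,d(Q-P)\right|\leqslant\frac12\sum_{i>M}\frac{2^i|m_i|}{i!}\leqslant\kappa\sum_{i>M}\frac{4^i}{i!}\leqslant\kappa\left(\frac{4e}{M+1}\right)^{M+1}.$$
Multiply by $n$ and apply (6). ∎

## B Proof that the CBI Claim Attains the Stated Limits

The proof has four steps:

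- **Step I** reduces (3) to a deterministic statement.
- **Step II** controls the survival function on the set that the record observes.
- **Step III** extends this control to a half-plane.
- **Step IV** deduces that a fraction $p$ of the population has mean *pfd* at most about $1/H$.

**Step I.** For any $\alpha'>0$, $P_0$ satisfies the constraints in (2), with $\alpha'$ in place of $\alpha$, with probability at least $1-\alpha'$. On that event, every $P\in\mathcal D$ satisfies
$$\Big|\sqrt{P(E_i)}-\sqrt{P_0(E_i)}\Big|^2\leqslant C\,\frac{\log(i+1)}n\quad\text{for all }i, \tag{7}$$
where $C=C(\alpha,\alpha')$. So it suffices to fix $C$, take any sequence $P=P_{n,k}$ satisfying (7), and prove $\liminf\Psi(P)\geqslant v$. From (7),
$$|P(E_i)-P_0(E_i)|\lesssim\log(i+1)\Big(\sqrt{P_0(E_i)/n}+1/n\Big). \tag{8}$$

For $\operatorname{Re}s>0$, put $S(s)=\mathbb E_Pe^{-s\Lambda}$, $S_0(s)=\mathbb E_{P_0}e^{-s\Lambda}$ and
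$$\nu(s)=S(s)-S_0(s)-\big(S(k)-S_0(k)\big).$$
Under $P_0$, $\Lambda$ has a density asymptotic to $c\lambda^{a-1}$ at zero. Thus, for fixed $j\geqslant0$ and real $s\to\infty$,
$$\mathbb E_{P_0}[\Lambda^je^{-s\Lambda};\Lambda>0]\sim c\,\Gamma(a+j)s^{-a-j}. \tag{9}$$
Since $S(k)=P(E_1)$, both $S(k)$ and $S_0(k)$ tend to $p$.

**Step II.** Let $\epsilon_n=(nk^a)^{-1/2}+1/n$.

**Lemma 1.** *Fix $\eta\in(0,1)$.*

*(i) For full records, $|\nu(s)|\lesssim\epsilon_n$ on the disc $|s-k|\leqslant(1-\eta)k$.*

*(ii) For first-failure records, $|\nu(s)|\lesssim\epsilon_n\log(k/h+2)$ whenever $s\in[\eta k,k]$ and $k-s$ is a multiple of $h\in\{1,2,4,\ldots\}$.*

*(iii) In both cases, $|S'(s)|+|S_0'(s)|\lesssim(k^{-a}+1/n)/k$ for $\operatorname{Re}s\geqslant\eta k$.*

*Proof.* (i) Put $\theta=1-\eta$, $J=\lfloor\eta k/4\rfloor$ and $a_j=\binom{k-s}j/\binom kj$. For $j\leqslant J$ we have $|a_j|\leqslant\theta_1^j$, where $\theta_1=(\theta+\eta/4)/(1-\eta/4)<1$. We claim that, for some $c'>0$ and uniformly in $x\in[0,1]$,
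$$(1-x)^s=\sum_{j=0}^Ja_j\binom kjx^j(1-x)^{k-j}+O(e^{-c'k}). \tag{10}$$
With $u=x/(1-x)$, the left side is $(1+u)^{-k}(1+u)^{k-s}$, and the sum comes from truncating the binomial series of the second factor. Choose $\rho>1$ with $\rho\theta<1$. Then choose $u_0\in(0,1/\rho)$ such that $(1-\rho u)^{-\theta}\leqslant1+u$ on $[0,u_0]$.

For $u\leqslant u_0$, the omitted terms total at most $\rho^{-J}(1-\rho u)^{-\theta k}(1+u)^{-k}\leqslant\rho^{-J}$. For $u>u_0$, the left side of (10) is at most $(1-x)^{\eta k}$ in modulus, and the sum is at most $(1-(1-\theta_1)x)^k$. Both are exponentially small, which proves (10).

Integrate (10) against $P-P_0$. The term $j=0$ gives $S(k)-S_0(k)$, so (8) yields
$$|\nu(s)|\lesssim\sum_{j\geqslant1}\theta_1^j\log(j+2)\Big(\sqrt{P_0(Y=j)/n}+1/n\Big)+e^{-c'k}.$$
Now $\sum_{j\geqslant1}\theta_1^jP_0(Y=j)\leqslant\mathbb E_{P_0}[e^{-(1-\theta_1)kX};X>0]\lesssim k^{-a}$. The Cauchy–Schwarz inequality and $\log n=o(k)$ complete the proof.

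(ii) We have $\nu(k)=0$. For $s<k$, $\nu(s)=P(E)-P_0(E)$ with $E=\{s<T\leqslant k\}$. This event has index at most $k/h+1$, and $P_0(E)\lesssim k^{-a}$ by (9). Apply (8).

(iii) Take a power of two $h\in(\eta k/8,\eta k/4]$, and $s_0\in[\eta k/4,\eta k/2]$ with $k-s_0$ a multiple of $h$. By (9) and part (i) or (ii), applied with $\eta/4$, we have $S(s_0)-S(k)\lesssim k^{-a}+1/n$. Since $S$ is convex and decreasing on the real axis,
$$|S'(s)|\leqslant|S'(\eta k)|\leqslant\frac{S(s_0)-S(k)}{\eta k/2}.$$
The same argument applies to $S_0$. ∎

If $n=O(k^a)$, Jensen's inequality and (iii) give
$$R_P(m,0)\geqslant\exp\big(-m|S'(k)|/S(k)\big)\geqslant\exp\big(-O(m/(nk))\big).$$
This proves (3) for Theorem 1(b).

**Step III.** From now on $n/k^a\to\infty$, so $\epsilon_n\lesssim k^{-a}e^{-L/2}$. Fix $\eta\in(0,1/10)$. For $\operatorname{Re}z>\eta$, put $\zeta=(1-2\eta)/(z-\eta)$ and
$$\omega(z)=\begin{cases}\min\{1,2\operatorname{Re}\zeta\}&\text{for full records,}\\ \frac2\pi\operatorname{Re}\arcsin\zeta&\text{for first-failure records.}\end{cases}$$
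The function $\omega$ is continuous, with values in $(0,1]$. It equals $1$ on the disc $|z-(1-\eta)|\leqslant1-2\eta$ in the first case, and on the segment $(\eta,1-\eta]$ in the second. It is harmonic elsewhere, and tends to $0$ at every point of the line $\operatorname{Re}z=\eta$ other than $\eta$. In both cases,
$$\omega(z)=2\gamma(1-2\eta)\operatorname{Re}(1/z)+O(|z|^{-2})\qquad(z\to\infty). \tag{11}$$

**Lemma 2.** *For $\operatorname{Re}z>\eta$,*
$$|\nu(kz)|\lesssim k^{-a}|z|\exp\big(-(\tfrac12-\eta)L\,\omega(z)\big).$$

*Proof.* Let $G(z)=k^a\nu(kz)/z$. By Lemma 1(iii) and $\nu(k)=0$, we have $G=O(1)$ on $\operatorname{Re}z\geqslant\eta/4$.

We first prove the bound where $\omega=1$. For full records, it follows from Lemma 1(i).

For first-failure records, let $J=\lceil\eta L\rceil$, and let $h$ be the largest power of two not exceeding $\max\{1,k/L^2\}$. Then $k/h\leqslant2L^2$ and $Jh/k\to0$. Given $s\in[\eta k,(1-\eta)k]$, choose $s_0\in(s-h,s]$ with $k-s_0$ a multiple of $h$. The nodes $s_0+ih$, for $0\leqslant i<J$, lie in $[\eta k/2,k]$. Since $|\binom xi|\leqslant1$ for $x\in[0,1]$, Newton's forward interpolation formula gives
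$$|\nu(s)|\leqslant2^J\max_{i<J}|\nu(s_0+ih)|+h^J\max_{[\eta k/2,k]}|\nu^{(J)}|.$$
By Lemma 1(ii), the first term is $\lesssim2^{\eta L}k^{-a}e^{-L/2}\log L$. By Cauchy's estimate on discs of radius $\eta k/4$, the second is $\lesssim k^{-a}(4Jh/(\eta k))^J$. Both are $\lesssim k^{-a}e^{-(1/2-\eta)L}$, as required.

On $\{\omega<1\}$, the function $\log|G|+(\frac12-\eta)L\omega$ is subharmonic and bounded above. Its boundary values are at most a constant independent of $n,k$, except possibly at $\eta$ and $\infty$. The extended maximum principle permits finitely many exceptional boundary points (Ransford, 1995, §3.6), so the same constant bounds it throughout. ∎

In particular, $k^a\nu(kz)\to0$ locally uniformly on $\operatorname{Re}z>\eta$, and so do its derivatives. By (9), for fixed $r\geqslant1$,
$$k^{a+r}\,\mathbb E_P[\Lambda^re^{-kz\Lambda}]\to c\,\Gamma(a+r)z^{-a-r},$$
locally uniformly in real $z>\eta$. As $\Lambda e^{-\Lambda}\leqslant X\leqslant\Lambda$, it follows that $R_P(m,r)\to(1+t)^{-a-r}$ when $m/k\to t$. This proves (3) for Theorem 2. It applies to $P=P_0$ too, so (1) gives (4) for Theorem 2 when $n/k^a\to\infty$.

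**Step IV.** We use these facts about the Laguerre polynomials $\mathsf L_j^{(b)}$, for $b\geqslant0$ (DLMF, Chapter 18).

- They are orthogonal for $u^be^{-u}\,du$ on $[0,\infty)$, with squared norms $\Gamma(b+1)\binom{j+b}j$.
- $\mathsf L_N^{(b+1)}=\sum_{j\leqslant N}\mathsf L_j^{(b)}$.
- $e^{-u/2}|\mathsf L_j^{(b)}(u)|\leqslant\mathsf L_j^{(b)}(0)=\binom{j+b}j$ for $u\geqslant0$.
- The functions $e_j(u)=e^{-u}\mathsf L_j^{(0)}(2u)$ satisfy $2ue_j=(2j+1)e_j-(j+1)e_{j+1}-je_{j-1}$ and, for $|z|<1$,
$$\sum_{j\geqslant0}e_j(u)z^j=\frac1{1-z}\exp\Big(-u\,\frac{1+z}{1-z}\Big).$$

Put
$$K=k\sqrt L,\qquad N=\big\lfloor\gamma(1-5\eta)\sqrt L/4\big\rfloor,\qquad w(u)=e^{-u}\left(\frac{\mathsf L_N^{(a+1)}(u)}{\mathsf L_N^{(a+1)}(0)}\right)^2.$$
Then $0\leqslant w\leqslant1=w(0)$, and the first two facts give
$$\int_0^\infty u^aw(u)\,du=\Gamma(a+1)\Big/\binom{N+a+1}N\sim\frac{\Gamma(a+1)\Gamma(a+2)}{N^{a+1}}. \tag{12}$$
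We can write $w=\sum_{j\leqslant2N}c_je_j$, where $|c_j|=2|\int we_j|\leqslant2(1+\int u^aw)=O(1)$. By the recurrence, $uw(u)$ is a combination of $e_0,\ldots,e_{2N+1}$ with coefficients $O(N)$.

The signed measure $\Delta=P-P_0-(S(k)-S_0(k))\delta_0$ has Laplace transform $\nu$. So $\int e_j(K\lambda)\,d\Delta$ is the coefficient of $z^j$ in $(1-z)^{-1}\nu\big(K\frac{1+z}{1-z}\big)$. On the circle $|z|=e^{-2\eta}$, the point $\frac{1+z}{1-z}$ stays in a compact subset of the right half-plane, and $\operatorname{Re}\frac{1-z}{1+z}\geqslant\tanh\eta$. For $j\leqslant2N+1$, Cauchy's estimate, Lemma 2 and (11) give
$$\left|\int e_j(K\lambda)\,d\Delta\right|\lesssim k^{-a}\sqrt L\,\exp\Big(4\eta N-\gamma(1-2\eta)^2\sqrt L\,\tanh\eta\Big)\lesssim k^{-a}e^{-c'\sqrt L}$$
for some $c'>0$, because $(1-2\eta)^2\tanh\eta>\eta(1-5\eta)$. The last factor decays faster than any power of $L$. Therefore
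$$A:=\mathbb E_P[w(K\Lambda)]\geqslant p-o(1),\qquad B:=\mathbb E_P[\Lambda w(K\Lambda)]=\mathbb E_{P_0}[\Lambda w(K\Lambda)]+o\big((kL)^{-a-1}\big).$$

The power series of $\mathsf L_N^{(a+1)}$ shows that $w(u)\leqslant e^{-u}(1+u)^{2N}$. Also $N\log K=o(K)$. So, for any fixed $\lambda_1>0$, the range $\Lambda>\lambda_1$ contributes $O(e^{-K\lambda_1/2})$ to the last expectation. Taking $\lambda_1$ small and using (12),
$$B\leqslant(1+o(1))\frac{c\,\Gamma(a+1)\Gamma(a+2)}{(NK)^{a+1}}=\frac{p+o(1)}{(1-5\eta)^{a+1}H}.$$

Since $0\leqslant w\leqslant1$, Jensen's and Markov's inequalities for the measure $w(K\lambda)\,dP$ give
$$S(k+m)\geqslant A\,e^{-(k+m)B/A},\qquad P(X\leqslant y_1)\geqslant P(\Lambda\leqslant y_1)\geqslant A-B/y_1.$$
Recall that $S(k)\to p$ and $k=o(H)$. Taking limits, and then letting $\eta\downarrow0$, proves (3) for Theorem 1(a) and Corollary 1. ∎

## C Proof that No Valid Claim Exceeds the Stated Limits

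By (6), it suffices to find unfavorable populations $Q$ whose track records are at total variation distance $o(1)$ from those of $P_0$. The proof has five steps:

- **Step I** treats the two cases with few predecessors.
- **Steps II and III** construct signed measures with a large atom at zero and a very small Laplace transform.
- **Step IV** converts these measures into populations.
- **Step V** shows that the record cannot distinguish these populations from $P_0$.

**Step I.** For Theorem 1(b) with $m/(nk)\to\infty$, let $Q$ be the law under $P_0$ of $\max\{\Lambda,y\}$, where $y=(mnk)^{-1/2}$. The two records can be coupled to differ with probability at most $nky\to0$, and $R_Q(m,0)\leqslant e^{-my}\to0$.

For Theorem 2 with $n/k^a\to0$, choose $M\to\infty$ with $n(M/k)^a\to0$. Obtain $Q$ by moving the mass of $\{0<\Lambda<M/k\}$ to $M/k$. The distance between the records is $O(n(M/k)^a)$. A failure excludes $\Lambda=0$, so $R_Q(m,r)\leqslant e^{-mM/k}\to0$.

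Only Theorem 1(a) and Corollary 1 remain.

**Step II.** Put $\mu_a=4^{a+1}\Gamma(a+1)\Gamma(a+2)$, so that $H=p(\gamma kL)^{a+1}/(c\mu_a)$.

**Lemma 3.** *For each $\mu\in(0,\mu_a)$ there are $\kappa_0>0$, $\beta\in(0,1)$ and a finite signed measure $\tau$ on $[0,\infty)$ such that*
$$\tau(\{0\})=\mu,\qquad\tau\geqslant(\kappa_0e^{-x}-\beta x^a)\,dx,\qquad|\hat\tau(s)|\lesssim e^{-\operatorname{Re}(1/s)}\quad(\operatorname{Re}s>0).$$

*Proof.* Choose $\beta<1$ with $\beta^{2a+4}\mu_a\geqslant\mu$.

The Gauss–Radau rule for $x^a\,dx$ on $[0,1]$ is a positive measure on $N+1$ nodes, one of them $0$, that integrates polynomials of degree at most $2N$ exactly (Gautschi, 2004, §1.4). Its weight at $0$ is the reciprocal of the sum of the squares, at $0$, of the first $N+1$ orthonormal polynomials. These are Jacobi polynomials, and the sum is
$$\sum_{j=0}^N(2j+a+1)\binom{j+a}j^2=(a+1)\binom{N+a+1}N^2.$$
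Let $\varrho_N$ be the corresponding rule for $x^a\,dx$ on $I_N=[0,(2\beta N)^2]$. By scaling, $\varrho_N(\{0\})\to\beta^{2a+2}\mu_a$.

Write $x=(2\beta N\sin\vartheta)^2$, with $0\leqslant\vartheta\leqslant\pi/2$. Fix an integer $d>a+2$, and put
$$M=\lfloor2(1-\beta)N/d\rfloor,\qquad\psi_N(x)=\left(\frac{\sin M\vartheta}{M\sin\vartheta}\right)^{2d}.$$
Then $\psi_N$ is a polynomial in $x$ of degree $d(M-1)$. On $I_N$, we have $0\leqslant\psi_N\leqslant1=\psi_N(0)$ and $\psi_N(x)\lesssim x^{-d}$, uniformly in large $N$. By exactness,
$$\int(1+x)\psi_N\,d\varrho_N=\int_{I_N}(1+x)\psi_Nx^a\,dx=O(1).$$
So $\psi_N\varrho_N$ and $\psi_N\mathbf 1_{I_N}x^a\,dx$ are bounded and tight. Along a subsequence, they converge weakly to finite measures $\tau^+$ and $\tau^-$, with $\tau^+(\{0\})\geqslant\beta^{2a+2}\mu_a$ and $\tau^-\leqslant x^a\,dx$. Put $\tau_0=\tau^+-\tau^-$.

For $v\in[0,2]$, let $j=\lfloor v\beta N\rfloor$. The function $\cos2j\vartheta$ is a polynomial of degree $j$ in $x$, so the rule is exact for $\psi_N\cos2j\vartheta$. Moreover, $\cos2j\vartheta\to\cos(v\sqrt x)$ boundedly and locally uniformly. Hence $\int\cos(v\sqrt x)\,d\tau_0=0$ for $v\in[0,2]$. For real $s>0$,
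$$e^{-sx}=(\pi s)^{-1/2}\int_0^\infty e^{-v^2/(4s)}\cos(v\sqrt x)\,dv,$$
and so
$$|\hat\tau_0(s)|\leqslant\|\tau_0\|(\pi s)^{-1/2}\int_2^\infty e^{-v^2/(4s)}\,dv\leqslant\|\tau_0\|e^{-1/s}.$$
The function $e^z\hat\tau_0(1/z)$ is thus bounded by $\|\tau_0\|$ on the positive real axis, and by $\|\tau_0\|e^{\operatorname{Re}z}$ in the right half-plane. The Phragmén–Lindelöf principle, applied in each quadrant, bounds it by $\|\tau_0\|$ throughout.

Finally, consider $\beta\,\tau_0*\big(\beta\delta_0+(1-\beta)e^{-x}\,dx\big)$. Convolution with a probability measure on $[0,\infty)$ preserves the bound on the transform. It also preserves $\tau^-\leqslant x^a\,dx$, because $x^a$ is increasing. The atom of $\tau^+$ supplies a positive multiple of $e^{-x}\,dx$, and leaves an atom of at least $\mu$ at zero. Multiplying by a constant in $(0,1]$ gives $\tau$. ∎

**Step III.** First-failure records require a transform that is still smaller, but only on a real segment.

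**Lemma 4.** *Let $\tau$ be as in Lemma 3. As $\sigma\downarrow0$, there are real continuous functions $b_\sigma$ on $[0,\infty)$ with $\sup|b_\sigma|\to0$, such that $\tau_\sigma=\tau+b_\sigma\,dx$ satisfies*
$$|\hat\tau_\sigma(s)|\lesssim\exp\Big(-\frac{\pi-o(1)}{2\sigma}\Big)\quad\text{uniformly for }0<s\leqslant\sigma.$$

*Proof.* For $i\geqslant1$, put $t_i=(i-\frac12)h$ and $s_i=\sigma/\cosh t_i$. Choose $h>0$ so that $2\sum_is_i=1$. Since $\int_0^\infty dt/\cosh t=\pi/2$, we have $h\sim\pi\sigma$. Define
$$\Pi(s)=\prod_{i\geqslant1}\frac{s-s_i}{s+s_i},$$
which is analytic and bounded by $1$ in the right half-plane.

At $s=\sigma/\cosh t$, the $i$-th factor is $\tanh\frac{t_i+t}2\tanh\frac{t_i-t}2$. The points $\pm t_i$ form a lattice of spacing $h$, and the $j$-th lattice point on either side of $t$ is within $jh$ of $t$. Since $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$, for $0<s\leqslant\sigma$ we get
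$$-\log|\Pi(s)|\geqslant2\sum_{j\geqslant1}\log\coth\frac{jh}2\geqslant\frac2h\int_h^\infty\log\coth\frac u2\,du=\frac{\pi-o(1)}{2\sigma}. \tag{13}$$

Let $D(s)=(\Pi(s)e^{1/s}-1)\hat\tau(s)$. By Lemma 3, $D=O(1)$ in the right half-plane. For $|s|\geqslant\sigma^{2/3}$, expanding logarithms and using $2\sum s_i=1$ gives $\Pi(s)e^{1/s}=\exp(O(\sigma^2|s|^{-3}))$. Hence
$$|D(s)|\lesssim\min\{1,\sigma^2|s|^{-3}\}.$$
By Laplace inversion, $D$ is the transform of the real continuous function
$$b_\sigma(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=\varepsilon}e^{sx}D(s)\,ds,$$
which does not depend on $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $\sup|b_\sigma|\lesssim\sigma^{2/3}$. Finally, $|\hat\tau_\sigma|=|\Pi e^{1/s}\hat\tau|\lesssim|\Pi|$, and (13) applies. ∎

**Step IV.** Fix $p'\in(0,p)$, $\mu\in(0,\mu_a)$ and $\eta>0$. Put
$$\xi=\gamma(1+\eta)(1+2\eta)kL,\qquad\sigma=\frac{(1+2\eta)k}\xi=\frac1{\gamma(1+\eta)L},\qquad y=\frac{c\mu}{p'\xi^{a+1}}.$$
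Then $\xi y\to0$, $ky\to0$, and
$$Hy=\frac{\theta p}{p'},\qquad\text{where }\theta=\frac\mu{\mu_a}\big((1+\eta)(1+2\eta)\big)^{-a-1} \tag{14}$$
can be made arbitrarily close to $1$.

For first-failure records, take $\tau_\sigma$ from Lemma 4. For full records, take $\tau_\sigma=\tau$ and $b_\sigma=0$. Let $\beta'=(1+\beta)/2$. The function $\kappa_0e^{-x}+(\beta'-\beta)x^a$ has a positive minimum on $[0,\infty)$, so eventually $\tau_\sigma\geqslant-\beta'x^a\,dx$. Fix $\lambda_0>0$ such that $P_0\geqslant\beta'c\lambda^{a-1}\,d\lambda$ on $(0,\lambda_0]$.

Let $\tau'$ be the image of $c\xi^{-a-1}\tau_\sigma$ under $x\mapsto\lambda=y+x/\xi$. Define
$$V=e^{-2\eta k\lambda}\,\mathbf 1_{[y,\lambda_0]}\,\tau',\qquad Q=P_0+\lambda^{-1}V-\Big(\int\lambda^{-1}\,dV\Big)\delta_0.$$
Since $\tau'\geqslant-\beta'c\lambda^a\,d\lambda$, the measure $Q$ is nonnegative away from zero. Its total mass is $1$.

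The measure $\lambda^{-1}V$ has an atom $p'e^{-2\eta ky}\to p'$ at $y$. The rest of it has norm at most
$$\frac{p'}\mu\int_{(0,\infty)}\frac{\xi y}{\xi y+x}\,d|\tau|(x)+c\xi^{-a}\sup|b_\sigma|\log\frac{\lambda_0}y.$$
The first term tends to zero by dominated convergence, and the second is $O(\xi^{-a}\log\xi)$. Thus
$$\|Q-P_0-p'(\delta_y-\delta_0)\|\to0. \tag{15}$$
In particular $Q(\{0\})\to p-p'>0$, so $Q$ is eventually a population.

**Step V.** For $\operatorname{Re}s\geqslant-\eta k$,
$$\hat V(s)=c\xi^{-a-1}e^{-(s+2\eta k)y}\,\hat\tau_\sigma\Big(\frac{s+2\eta k}\xi\Big)+O(e^{-\eta k\lambda_0}).$$
Let $Z$ be the disc $|s-k|\leqslant(1+\eta)k$ for full records, and the segment $[0,k]$ for first-failure records. For $s\in Z$, consider $s'=(s+2\eta k)/\xi$. In the first case $|s'-\sigma|<\sigma$, so $\operatorname{Re}(1/s')\geqslant1/(2\sigma)$. In the second, $s'\in(0,\sigma]$. By Lemma 3 or Lemma 4, respectively, $|\hat\tau_\sigma(s')|\lesssim e^{-(1+\eta-o(1))L/2}$. Since $L=o(k)$,
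$$\epsilon:=k\sup_Z|\hat V|=o(k^{-a}e^{-L/2}),\qquad\text{that is,}\qquad k^a\epsilon^2=o(1/n). \tag{16}$$

*First-failure records.* The first Poisson point has density $\mathbb E[\Lambda e^{-s\Lambda}]$ at $s\in(0,k]$. Under $P_0$, this is $\gtrsim k^{-a-1}$, by monotonicity and (9). Under $Q$, it changes by $\hat V(s)$. The probability of no point is at least $p$ under $P_0$, and it changes by at most $\epsilon$. So the $\chi^2$-divergence for one predecessor is $O(k^a\epsilon^2)$.

*Full records.* Let $f_0(j)$ and $f_Q(j)$ be the probabilities of $j$ Poisson points. For $j\geqslant1$, the difference $f_Q(j)-f_0(j)$ is $k/j$ times the coefficient of $z^{j-1}$ in $\hat V(k-kz)$. Cauchy's estimate on $|z|=1+\eta$ gives
$$|f_Q(j)-f_0(j)|\leqslant\epsilon(1+\eta)^{1-j}.$$
Summing, $|f_Q(0)-f_0(0)|\lesssim\epsilon$, while $f_0(0)\geqslant p$. For $1\leqslant j\leqslant k\lambda_0-1$, integrating over $k\lambda\in[j,j+1]$ and using Stirling's formula gives $f_0(j)\gtrsim k^{-a}j^{-3/2}$. Therefore
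$$\sum_j\Big(\sqrt{f_Q(j)}-\sqrt{f_0(j)}\Big)^2\leqslant\sum_{j\leqslant k\lambda_0-1}\frac{(f_Q(j)-f_0(j))^2}{f_0(j)}+\sum_{j>k\lambda_0-1}|f_Q(j)-f_0(j)|\lesssim k^a\epsilon^2+(1+\eta)^{-k\lambda_0}.$$

In both cases, by (16) and $\log n=o(k)$, the squared Hellinger distance for one predecessor is $o(1/n)$. It is subadditive over independent predecessors, so the total variation distance between the track records tends to zero.

If $m/H\to t$, then (14) and (15) give
$$R_Q(m,0)\to\frac{p-p'+p'e^{-t\theta p/p'}}p.$$
Choosing $p'$ close to $p$ and $\theta$ close to $1$ makes this limit arbitrarily close to $e^{-t}$. By (6), this proves (4) for Theorem 1(a).

For Corollary 1, take any positive $p'<p\min\{1,1/u\}$, and choose $\theta$ with $\theta p/p'>u$. Eventually $1-e^{-y}>y_1$, so (15) gives $Q(X\leqslant y_1)\to p-p'$. Applying (6), and letting $p'$ increase to $p\min\{1,1/u\}$, proves (4). ∎
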